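\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
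\newcommand{\pc}{\preccurlyeq}

\title[Submodular Monotone-Follower Games]{Submodular Monotone-Follower Games:\\
An Elementary Proof of the Existence of Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dianetti and Ferrari proved that the Nash equilibria of an $N$-player
monotone-follower game form a nonempty complete lattice, provided that the costs
are submodular, strictly convex and uniformly coercive, and that each player can
always keep her cost below a fixed constant. We give a short proof of this theorem
based on monotone sequences of strategies. It needs no compactness theorem, no
stochastic calculus, no completion of the strategy space and no appeal to a fixed
point theorem. The method also shows that lower semicontinuity can replace strict
convexity. We finally consider the approximation of weak equilibria by equilibria
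in Lipschitz strategies. We show that it can fail for adapted Lipschitz strategies,
and we give a short proof for anticipating ones, under continuity, coercivity and
integrability conditions.
\end{abstract}
\maketitle

\section{Introduction}

In a \emph{monotone-follower game}, each of $N$ players selects an adapted,
nonnegative, nondecreasing, c\`adl\`ag process $A^i$ with values in $\R^d$, and pays
\begin{equation}\label{cost}
\cJ^i(A^i,A^{-i}):=\E\bigg[\int_0^T h^i(L_t,A^i_t,A^{-i}_t)\,dt
+g^i(L_T,A^i_T,A^{-i}_T)+\int_{[0,T]}f^i_t\,dA^i_t\bigg].
\end{equation}
The processes $L$ and $f^i$ are exogenous, and $A^{-i}$ lists the strategies of the
opponents. The main existence theorem for such games is due to Dianetti and Ferrari
\cite[Theorem 2.3]{DF}. It says that, under submodularity, strict convexity, uniform
coercivity and a uniform bound on the optimal costs, the Nash equilibria form a
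nonempty complete lattice.

This paper contains the following.
\begin{enumerate}
\item An elementary and self-contained proof of that theorem at full strength
(Theorem~\ref{main}). This is our main purpose, and the whole proof is in
Section~\ref{sec:existence}.
\item Two consequences of the method. The theorem remains true for lower
semicontinuous costs that are not convex (Proposition~\ref{nonconvex}). It also holds
for Lipschitz strategies, whenever the optimal costs are finite (Theorem~\ref{lip}).
\item A discussion of the approximation theorem \cite[Theorem 4.3]{DF}, which is
independent of the existence theorem. Its second claim does not hold as stated
(Example~\ref{example}). We prove the version in which the Lipschitz strategies
may anticipate (Theorem~\ref{approx}).
\end{enumerate}
All references to \cite{DF} are to the arXiv version. We have not compared it with
the journal version.

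\subsection{Background literature}
For the one-player monotone-follower problem we refer to Karatzas and Shreve
\cite{KS}. Li and \v{Z}itkovi\'c \cite{LZ} treat a general convex version, and obtain
optimal controls from Kabanov's Koml\'os-type theorem for increasing processes
\cite[Lemma 3.5]{K}.

Submodular games go back to Topkis \cite{To78,To79}, who combined the monotonicity
of best replies with Tarski's fixed point theorem \cite{T}. Milgrom and Roberts
\cite[Theorem 1]{MR} showed that, on a complete lattice, submodularity and
semicontinuity along chains already produce a minimizer. Zhou \cite{Z} proved that
the equilibria form a complete lattice even when best replies are not unique; see Yu
\cite{Y} for a purely order-theoretic version. These results assume complete
strategy lattices, and the lattice of nondecreasing processes is not complete.

The closest work, and the only earlier proof of the theorem that we know, is
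\cite{DF}. There, best replies come from Kabanov's theorem, and their monotonicity is
proved after a semimartingale integration by parts. The strategies are then embedded
in a lattice of processes that may be infinite. That lattice is shown to be complete,
the best-reply map is extended to it, and Tarski's theorem is applied. The later
framework \cite{DFFN} for mean field games also rests on Tarski's theorem, and has
the existence of best replies among its hypotheses.

\subsection{Our results}
We describe the two ideas of the proof and where they come from.

\smallbreak
\emph{Best replies.} By submodularity, the minimum of an $\varepsilon$-optimal and a
$\delta$-optimal strategy is $(\varepsilon+\delta)$-optimal. Hence the lower limit
of a minimizing sequence with summable errors is optimal, and Kabanov's theorem is not
needed. The principle of getting a minimizer from submodularity is that of \cite{MR},
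and the use of summable errors is familiar from proofs of the Hahn decomposition.
Monotonicity of best replies is Topkis' argument, as in \cite{DF}. We avoid the
integration by parts through the identity $U\wedge V+U\vee V=U+V$.

\smallbreak
\emph{Equilibria.} As in Tarski's own proof, we look at the profiles lying below their
best reply. This set is bounded in $L^1$, so an increasing sequence leads to an
element of largest expected size, and this element is an equilibrium. Maximizing a
strictly increasing functional is the classical way to construct an essential
supremum; see \cite{La} and \cite[Theorem 3.3]{DFFN} for its use in lattices. Applied
directly to this set, it makes infinite strategies, the completeness proof and the
extension of the best-reply map unnecessary.

\smallbreak
Apart from basic integration theory, the proof uses one outside fact, the
Helly--Bray theorem: if the distribution functions of finite measures on $[0,T]$
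converge to that of a finite measure on a dense set containing $T$, then the
integrals of every continuous function converge.

\subsection{Organization of the paper}
Section~\ref{sec:game} defines the game, proves the existence theorem and then removes
convexity. Section~\ref{sec:lip} treats Lipschitz strategies, and
Section~\ref{sec:approx} the approximation of weak equilibria.

\subsection{Notations}
For vectors, $\le$, $\wedge$ and $\vee$ act componentwise, and $|\cdot|$ is the
Euclidean norm. A nonnegative, nondecreasing, c\`adl\`ag path $v$ defines a measure
$dv$ on $[0,T]$ by $dv([0,t])=v_t$. Integrals against $dv$ are summed over the
components. ``Increasing'' and ``decreasing'' are meant in the weak sense.

\section{The Monotone-Follower Game}\label{sec:game}

\subsection{Definition of the Game}
Let $T\in(0,\infty)$, and let $(\Omega,\cF,\PP)$ be a complete probability space with a
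right-continuous filtration $\mathbb F=(\cF_t)_{t\in[0,T]}$ containing the null sets.
The data are a c\`adl\`ag process $L$ in $\R^k$ and, for $i=1,\dots,N$, a continuous
process $f^i$ in $[0,\infty)^d$ and measurable functions
$h^i,g^i:\R^k\times\R^{Nd}\to[0,\infty)$. We write $f=(f^1,\dots,f^N)$. The setting of
\cite{DF} is the special case in which $f$ is a semimartingale and $\mathbb F$ is the
usual augmentation of the filtration of $(f,L)$.

Let $\cA$ be the set of \emph{strategies}: adapted, nondecreasing, c\`adl\`ag processes
in $[0,\infty)^d$, identified when indistinguishable. Elements
$\bA=(A^1,\dots,A^N)$ of $\cA^N$ are called \emph{profiles}. The costs
$\cJ^i:\cA^N\to[0,\infty]$ are given by \eqref{cost}.

\begin{definition}\label{nash}
A profile $\bA$ is a \emph{Nash equilibrium} if
$\cJ^i(\bA)=\inf_{V\in\cA}\cJ^i(V,A^{-i})<\infty$ for every $i$.
\end{definition}

For strategies or profiles, write $U\pc V$ if, almost surely, $U_t\le V_t$ for all $t$.
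Both $\cA$ and $\cA^N$ are lattices under the pointwise operations $\wedge$ and $\vee$.

\begin{assumption}\label{H}
For every $i$, $\phi\in\{h^i,g^i\}$ and $l\in\R^k$, the following hold. Here
$u,v\in\R^d$ stand for the variable of player $i$, and $b,\bar b\in\R^{(N-1)d}$ for
those of her opponents.
\begin{enumerate}
\item $\phi(l,\cdot,b)$ is lower semicontinuous.
\item $\phi(l,u,\bar b)-\phi(l,v,\bar b)\le\phi(l,u,b)-\phi(l,v,b)$ whenever $v\le u$ and
$b\le\bar b$.
\item $\phi(l,u\wedge v,b)+\phi(l,u\vee v,b)\le\phi(l,u,b)+\phi(l,v,b)$.
\item $\phi(l,\cdot,b)$ is strictly convex.
\end{enumerate}
\end{assumption}

\subsection{Existence of Nash Equilibria}\label{sec:existence}

\begin{theorem}[{\cite[Theorem 2.3]{DF}}]\label{main}
In addition to Assumption~\ref{H}, suppose that there are constants $K,\kappa,M>0$
such that, for all $i$ and $\bA\in\cA^N$,
\begin{gather}
\cJ^i(\bA)\ge\kappa\,\E|A^i_T|\quad\text{whenever}\quad\E|A^i_T|\ge K,\label{coercive}\\
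\inf_{V\in\cA}\cJ^i(V,A^{-i})\le M.\label{finite}
\end{gather}
Then the set $F$ of Nash equilibria, ordered by $\pc$, is a nonempty complete lattice.
\end{theorem}

We first prove three short lemmas. Put $\nu:=dt+\delta_T$ on $[0,T]$ and
$\mu:=\PP\otimes\nu$. By right-continuity, $U\pc V$ if and only if $U\le V$ $\mu$-a.e.
\emph{Limits} of strategies or profiles are always taken $\mu$-a.e., so they preserve
the order. A family of strategies or profiles $V$ is \emph{bounded} if $\E|V_T|$ is
bounded on it.

\begin{lemma}\label{limits}
A bounded monotone sequence $(V^n)$ in $\cA$ has a limit $V\in\cA$, and
\[
\cJ^i(V,A^{-i})\le\liminf_n\cJ^i(V^n,A^{-i})\qquad\text{for all $i$ and $\bA\in\cA^N$.}
\]
\end{lemma}

\begin{proof}
Outside a null set, $W_t:=\lim_nV^n_t$ exists for all $t$ and is nondecreasing in $t$.
It is almost surely finite, since $\E|W_T|<\infty$ by Fatou's lemma. Set $W:=0$ on the
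exceptional set, $V_t:=W_{t+}$ for $t<T$, and $V_T:=W_T$. Then $V\in\cA$, because the
filtration is right-continuous and contains the null sets.

Almost surely, $V^n_t\to V_t$ at $t=T$ and at all but countably many other times. So
$V^n\to V$ $\mu$-a.e., and $\int_{[0,T]}f^i\,dV^n\to\int_{[0,T]}f^i\,dV$ a.s.\ by the
Helly--Bray theorem. The inequality now follows from Assumption~\ref{H}(1) and Fatou's
lemma, applied to each of the three nonnegative terms in \eqref{cost}.
\end{proof}

\begin{lemma}\label{greatest}
Let $\cS$ be a nonempty bounded set of strategies or of profiles. If $\cS$ is closed
under $\vee$ and under limits of increasing sequences, then it has a greatest element.
\end{lemma}

\begin{proof}
The functional $\Phi(V):=\int|V|\,d\mu\le(T+1)\,\E|V_T|$ is bounded and strictly
increasing on $\cS$. Choose $V^n\in\cS$ with $\Phi(V^n)\to\sup_\cS\Phi$. By
Lemma~\ref{limits}, the increasing sequence $V^1\vee\dots\vee V^n$ has a limit $S$. It
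lies in $\cS$ and dominates every $V^n$, so it maximizes $\Phi$. For any $V\in\cS$ we
therefore have $\Phi(V\vee S)\le\Phi(S)$, which forces $V\vee S=S$.
\end{proof}

\begin{lemma}\label{exchange}
For every $i$, all profiles $\bA\pc\bB$ and all $U,V\in\cA$,
\begin{equation}\label{ex}
\cJ^i(U\wedge V,A^{-i})+\cJ^i(U\vee V,B^{-i})\le\cJ^i(U,A^{-i})+\cJ^i(V,B^{-i}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi\in\{h^i,g^i\}$ and $b\le\bar b$. Add Assumption~\ref{H}(2), with $u\vee v$ in
place of $u$, to Assumption~\ref{H}(3). This gives
\[
\phi(l,u\wedge v,b)+\phi(l,u\vee v,\bar b)\le\phi(l,u,b)+\phi(l,v,\bar b).
\]
Integrating, we obtain \eqref{ex} for the terms with $h^i$ and $g^i$. The terms with
$f^i$ have the same sum on both sides, because $d(U\wedge V)+d(U\vee V)=dU+dV$. All
terms are nonnegative, so no integrability is required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
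Put $w:=K\vee\frac{M+1}{\kappa}$.

\medbreak\noindent
\textit{(Step 1) For all $i$ and $\bA$, the functional $\cJ^i(\cdot,A^{-i})$ has a unique
minimizer $R^i(\bA)$, and $\E|R^i(\bA)_T|\le w$.}
\smallbreak\noindent
By \eqref{finite}, we may define the excess cost
\[
e(V):=\cJ^i(V,A^{-i})-\inf_{U\in\cA}\cJ^i(U,A^{-i})\in[0,\infty].
\]
By \eqref{coercive} and \eqref{finite}, $e(V)\le1$ implies $\E|V_T|\le w$. Thus the
sequences below are bounded. Since $e(U\vee V)\ge0$, inequality \eqref{ex} with
$\bB=\bA$ gives
\[
e(U\wedge V)\le e(U)+e(V).
\]
For $n\ge1$, choose $V^n\in\cA$ with $e(V^n)\le2^{-n}$. Then
$e(V^n\wedge\dots\wedge V^p)\le2^{1-n}$ for all $p\ge n$. By Lemma~\ref{limits}, these
minima decrease as $p\to\infty$ to some $W^n\in\cA$ with $e(W^n)\le2^{1-n}$. The sequence
$(W^n)$ is increasing. By the same lemma, it has a limit $W\in\cA$ with $e(W)=0$. So $W$
is a minimizer, and $\E|W_T|\le w$.

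Two distinct minimizers would differ on a set of positive $\mu$-measure. By strict
convexity, their average would then have a strictly smaller cost, which is impossible.

\medbreak\noindent
\textit{(Step 2) The map $\bR:=(R^1,\dots,R^N)$ is increasing.}
\smallbreak\noindent
Let $\bA\pc\bB$, and take $U=R^i(\bA)$ and $V=R^i(\bB)$ in \eqref{ex}. The right-hand side
is finite, and $\cJ^i(U\vee V,B^{-i})\ge\cJ^i(V,B^{-i})$. Hence
$\cJ^i(U\wedge V,A^{-i})\le\cJ^i(U,A^{-i})$. Uniqueness gives $U\wedge V=U$, that is,
$U\pc V$.

\medbreak\noindent
\textit{(Step 3) Every subset $E$ of $F$, including the empty one, has a greatest lower
bound in $F$.}
\smallbreak\noindent
By \eqref{finite}, $F$ is the set of fixed points of $\bR$. Consider
\begin{equation}\label{S}
\cS:=\big\{\bA\in\cA^N:\ \bA\pc\bR(\bA),\ \text{and }\bA\pc\bB\text{ for all }\bB\in E\big\}.
\end{equation}
This set contains $0$, and it is bounded by Step 1. Let $\bA$ be the maximum of two
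elements $\bA^1,\bA^2$ of $\cS$, or the limit of an increasing sequence $(\bA^n)$ in $\cS$.
By Step 2, $\bA^n\pc\bR(\bA^n)\pc\bR(\bA)$ for each $n$, and so $\bA\pc\bR(\bA)$. Since $\bA$
is still a lower bound of $E$, it belongs to $\cS$. By Lemma~\ref{greatest}, $\cS$ has a
greatest element $\bS$.

Applying $\bR$ to the inequalities $\bS\pc\bR(\bS)$ and $\bS\pc\bB=\bR(\bB)$, $\bB\in E$, shows
that $\bR(\bS)\in\cS$. Thus $\bR(\bS)\pc\bS$, and therefore $\bS\in F$. Any equilibrium that
is a lower bound of $E$ belongs to $\cS$, and so lies below $\bS$. This proves the claim.

\medbreak
Taking $E=\emptyset$ shows that $F$ is nonempty. Finally, every subset of $F$ has a
least upper bound in $F$, namely the greatest lower bound of its upper bounds in $F$.
\end{proof}

\subsection{A Remark on Convexity}
In \cite{DF}, convexity is needed to construct best replies, since these are limits of
averages. Above, it served only to make them unique. One more application of
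Lemma~\ref{greatest} removes it, in the manner of Zhou's extension \cite{Z} of Tarski's
theorem.

\begin{proposition}\label{nonconvex}
Theorem~\ref{main} remains true if condition \textup{(4)} is deleted from
Assumption~\ref{H}.
\end{proposition}

\begin{proof}
Let $\cR^i(\bA)$ be the set of minimizers of $\cJ^i(\cdot,A^{-i})$. By Step 1 it is
nonempty and bounded by $w$, and by Lemma~\ref{limits} it is closed under monotone
limits. For $\bA\pc\bB$, inequality \eqref{ex} gives
\begin{equation}\label{sets}
U\in\cR^i(\bA),\ V\in\cR^i(\bB)\quad\Longrightarrow\quad
U\wedge V\in\cR^i(\bA),\ U\vee V\in\cR^i(\bB).
\end{equation}
So $\cR^i(\bA)$ has a greatest element $R^i(\bA)$ by Lemma~\ref{greatest}, and $R^i$ is
increasing by \eqref{sets}. Given $E\subset F$, define $\cS$ by \eqref{S} with this map
$\bR$. As in Step 3, $\cS$ has a greatest element $\bS$, and it contains every
equilibrium that is a lower bound of $E$. It remains to show that $\bS\in F$.

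The set $\{U\in\cR^i(\bS):S^i\pc U\}$ contains $R^i(\bS)$, and is closed under $\wedge$ and
decreasing limits. Minimizing $\Phi$ in the proof of Lemma~\ref{greatest} shows that it
has a least element $U^i$. For $\bB\in E$, it also contains $U^i\wedge B^i$ by
\eqref{sets}, so that $\bU\pc\bB$. Moreover, $\bU\pc\bR(\bS)\pc\bR(\bU)$. Hence $\bU\in\cS$,
which forces $\bU=\bS$. Thus $S^i\in\cR^i(\bS)$ for every $i$.
\end{proof}

\section{The $n$-Lipschitz Game}\label{sec:lip}

Let $\cL(n)$ be the set of $V\in\cA$ with $V_0=0$ whose components are Lipschitz in
time with constant at most $n$. Nash equilibria of the \emph{$n$-Lipschitz game} are
defined as in Definition~\ref{nash}, with $\cL(n)$ in place of $\cA$. The next result
corresponds to \cite[Theorem 3.1]{DF}. We add a finiteness hypothesis, since
equilibria have finite costs by definition.

\begin{theorem}\label{lip}
Suppose that Assumption~\ref{H}\textup{(1)--(3)} holds, and that
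$\inf_{V\in\cL(n)}\cJ^i(V,A^{-i})<\infty$ for all $i$ and $\bA\in\cL(n)^N$. Then the Nash
equilibria of the $n$-Lipschitz game form a nonempty complete lattice.
\end{theorem}

\begin{proof}
The set $\cL(n)$ contains $0$ and is closed under $\wedge$, $\vee$ and monotone limits.
In Section~\ref{sec:game}, conditions \eqref{coercive} and \eqref{finite} were used only
to make the optimal costs finite and to provide the bound $w$. Here the former is
assumed, and $w=nT\sqrt d$ bounds all of $\cL(n)$. The proofs of Theorem~\ref{main} and
Proposition~\ref{nonconvex} therefore apply with $\cL(n)$ in place of $\cA$.
\end{proof}

\section{On the Approximation of Weak Nash Equilibria}\label{sec:approx}

\subsection{Weak Formulation and a Counterexample}
Let $\mathcal C$ be the space of continuous paths in $[0,\infty)^{Nd}$, with the uniform
norm. Let $\cD$ be the space of c\`adl\`ag paths in $\R^k$, and $\cD_\uparrow$ that of
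nondecreasing c\`adl\`ag paths in $[0,\infty)^d$. Both carry the Meyer--Zheng topology,
that is, convergence in the measure $\nu$. On
$\mathcal X:=\mathcal C\times\cD\times\cD_\uparrow^N$, let $C^i$ be the pathwise cost
in \eqref{cost}, so that $\cJ^i(\bA)=\E[C^i(f,L,\bA)]$.

\begin{definition}[cf.\ {\cite[Definitions 2--4]{DF}}]
A \emph{weak Nash equilibrium} is an $\mathcal X$-valued random variable
$(\bar f,\bar L,\bar\bA)$ on some complete probability space, such that $(\bar f,\bar L)$
has the law of $(f,L)$ and
\[
\E[C^i(\bar f,\bar L,\bar\bA)]\le\E[C^i(\bar f,\bar L,V,\bar A^{-i})]
\]
for every $i$ and every process $V$ on that space with paths in $\cD_\uparrow$.
\end{definition}

For each $n$, let $\bA^n$ be a Nash equilibrium of the $n$-Lipschitz game, and let
$\PP^n$ be the law of $(f,L,\bA^n)$. Theorem 4.3 of \cite{DF} claims that $(\PP^n)$ is
relatively compact, and that its accumulation points are laws of weak Nash
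equilibria. The Lipschitz strategies there are adapted to the augmented filtration of
$(f,L)$. For such strategies the second claim can fail.

\begin{example}\label{example}
Let $T=d=k=1$, and let $\xi$ equal $0$ or $1$ with probability $1/2$ each. For all
players, set
\[
L_t=\xi\,\mathbf 1_{\{t=1\}},\qquad f^i\equiv1,\qquad h^i(l,a)=(a^i)^2,\qquad
g^i(l,a)=(a^i-l)^2 .
\]
The costs are decoupled, quadratic and strictly convex in $a^i$, and $L$ is bounded and
nondecreasing. So \cite[Assumption 4.1]{DF} holds. The filtration is trivial before
time $1$, so an adapted Lipschitz strategy is a deterministic path $v$. Its cost is
$\int_0^1v_t^2\,dt+v_1^2+\frac12$. Hence $\bA^n=0$ for every $n$, and the only
accumulation point is the law of $(f,L,0)$. But the deviation $V=L/2$, which is even
adapted, costs $\frac38<\frac12$.
\end{example}

\subsection{Approximation by Anticipating Lipschitz Strategies}
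The deviations in a weak equilibrium need not be adapted. If the Lipschitz strategies
are given the same freedom, the claim is true, and it can be proved without the first
order conditions used in \cite{DF}.

\begin{theorem}\label{approx}
Suppose that, for every $i$, the functions $h^i$ and $g^i$ are jointly continuous and
the components of $f^i$ are bounded below by a constant $c>0$. Suppose also that
$h^i(l,0,b)\le H(l)$ and $g^i(l,0,b)\le G(l)$ for all $l$ and $b$, where $H$ and $G$ are
measurable and $M:=\E[\int_0^TH(L_t)\,dt+G(L_T)]<\infty$. Let $\bA^n$ be Nash equilibria
of the $n$-Lipschitz games.
\begin{enumerate}
\item The sequence $(\PP^n)$ is weakly relatively compact.
\item If $\cF_t=\cF$ for all $t$, then each accumulation point is the law of a weak
Nash equilibrium.
\end{enumerate}
\end{theorem}

Under Assumption~\ref{H}(2)--(3), such equilibria $\bA^n$ exist by Theorem~\ref{lip}.

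\begin{proof}
We use standard facts on weak convergence (see \cite{B,MZ}). The map $v\mapsto dv$
identifies $\cD_\uparrow$ with the space of $d$-tuples of finite measures on $[0,T]$
under weak convergence. So $\cD_\uparrow$ is Polish, the sets $\{|v_T|\le r\}$ are
compact, and there is a countable dense set $Q$ of Lipschitz paths starting at $0$.

We may give $\cD$ the Skorokhod topology, which is Polish, is finer than the
Meyer--Zheng topology, and has the same Borel sets. Indeed, if $(\PP^n)$ is relatively
compact for the finer topology, then it is so for the coarser one, with the same
accumulation points. Along a convergent sequence in $\mathcal X$, the paths are now
uniformly bounded and converge in $\nu$-measure. The paths of $f$ converge uniformly,
and the measures $da^i$ converge weakly. It follows that $C^i$ is continuous.

\smallbreak\noindent
\emph{Proof of Claim 1.} We have
$c\,\E|A^{i,n}_T|\le\cJ^i(\bA^n)\le\cJ^i(0,A^{-i,n})\le M$, so the laws of $\bA^n$ are tight
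by Markov's inequality. The law of $(f,L)$ does not depend on $n$. Prokhorov's theorem
gives the claim.

\smallbreak\noindent
\emph{Proof of Claim 2.} Let $\bar\PP$ be an accumulation point. Fix $i$ and $v\in Q$,
and consider the closed set
\[
\Gamma:=\{(x,l,a)\in\mathcal X:\ C^i(x,l,a)\le C^i(x,l,v,a^{-i})\}.
\]
Let $V$ equal $A^{i,n}$ on the event $\{(f,L,\bA^n)\in\Gamma\}$, and $v$ on its complement.
Since $\cF_0=\cF$, we have $V\in\cL(n)$ for large $n$. The cost $\cJ^i(\bA^n)$ is finite, so
$V$ would be a strictly profitable deviation unless $\PP^n(\Gamma)=1$. By the
portmanteau theorem, $\bar\PP(\Gamma)=1$.

Since $Q$ is countable and dense and $C^i$ is continuous, $\bar\PP$-almost every
$(x,l,a)$ satisfies $C^i(x,l,a)\le C^i(x,l,v,a^{-i})$ for all $i$ and all
$v\in\cD_\uparrow$. The marginal of $\bar\PP$ on $\mathcal C\times\cD$ is the law of
$(f,L)$. Inserting the path of any deviation for $v$ and integrating, we see that the
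canonical variable on the completion of $(\mathcal X,\bar\PP)$ is a weak Nash
equilibrium.
\end{proof}

\end{document}
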